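# Optimal Long-Term Memory on Every Segmentation Using Gated Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with expert advice against comparators that switch between experts and return to earlier ones. Suppose a comparator has segments $I_1,\ldots,I_m$, uses $n$ of the $N$ experts, and follows expert $i$ for $T_i$ rounds in total. We give one efficient algorithm, with no parameters, whose regret against every such comparator is
$$O\Big(\sum_i\sqrt{T_i\log N}+\sum_k\sqrt{|I_k|\log n}\Big).$$
Moreover,

- for every segmentation and every $n$, its regret is within a universal constant of the minimax regret of a learner who is told both in advance;
- lengths can be replaced by realized variances, up to an additive term, and the range of the losses need not be known;
- the bound is a special case of one in which a switch costs the logarithm of a move-to-front rank, computed separately at each time scale.

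The construction uses the potential of Zhang, Yang, Cutkosky and Paschalidis (2023). We split it into exponential modes and feed each mode through a series of gates. The gates are analyzed by a change of variables, and their errors are summable along the series.

## 1 Introduction

We consider the expert problem with $N\ge2$ experts and linear losses. Round $t$ has three steps.

1. The learner picks a distribution $p_t$ over the experts.
2. The environment, having seen $p_t$, reveals a loss vector $\ell_t\in\mathbb R^N$.
3. The learner pays $\langle p_t,\ell_t\rangle$.

A *comparator* cuts the $T$ rounds into consecutive intervals $I_1,\ldots,I_m$, called *segments*, and follows an expert $i_k$ on $I_k$. Its *pool* is the set of experts it uses, and $n$ is the size of the pool. The regret against it is
$$\mathrm{Reg}_T:=\sum_{k=1}^m\sum_{t\in I_k}r_{t,i_k},\qquad r_{t,i}:=\langle p_t,\ell_t\rangle-\ell_{t,i}.$$
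The learner knows neither $T$ nor the comparator.

For losses in $[0,1]$, a tuned Fixed Share algorithm has regret $O(\sqrt{Tm\log(NT/m)})$ (Herbster and Warmuth, 1998). This has been refined in two directions.

- **Long-term memory.** Freund asked for an efficient algorithm that pays less when the comparator returns to an old expert. The methods that answer him (Bousquet and Warmuth, 2002; Koolen et al., 2012; Cesa-Bianchi et al., 2012) give
$$\mathrm{Reg}_T=O\Big(\sqrt{T\big(n\log(N/n)+m\log(nT/m)\big)}\Big).\tag{1}$$
- **Adaptivity to the segmentation.** A short segment should cost less than a long one. Pasteris et al. (2024) achieve, for all segmentations at once,
$$\mathrm{Reg}_T=O\Big(\sum_k\sqrt{|I_k|\log N}\Big).\tag{2}$$

Both bounds can be loose on the same comparator. Let two experts alternate on $\lceil\log N\rceil$ long segments of equal length and on $T^{1/3}$ short segments of length $T^{1/3}$. For large $T$, bound (1) is at least of order $T^{2/3}$ and bound (2) is of order $\sqrt T\log N$. The right order, as we will show, is $\sqrt{T\log N}$.

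Zheng et al. (2019) interpret their version of (1) by comparing with a learner who knows the switching times, and read the term $\sqrt{Tm\log T}$ as the price of not knowing them. **Our quantitative goal is to determine this price, in the presence of memory, for every segmentation.** It turns out to be at most a constant factor.

The difficulty lies in the rounds when an expert is idle. A standard way to obtain memory is to give each expert a subroutine that turns it on and off. Using (2) for this subroutine charges every pool expert the square roots of its idle periods, which can inflate the total by a factor of $n$. Using Fixed Share brings back $\log T$.

Zhang et al. (2023) removed a similar logarithm from unconstrained online learning. Their potential solves the backward heat equation on the clock of realized variance $V$, and is allowed to lose a small multiple of $\sqrt V$. A change of variables then carries it to discrete time. **Our technical goal is to adapt this potential from a fixed comparator to one that comes and goes.**

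### 1.1 Contribution

**Quantitative side.** Let $b_t=\max_i\ell_{t,i}-\min_i\ell_{t,i}$, $G=\max_tb_t$ and $V(A)=\sum_{t\in A}b_t^2$. Let $A_i$ be the set of rounds in which the comparator follows expert $i$. Our algorithm takes $O(N\log t\log\log t)$ time in round $t$ and guarantees
$$\mathrm{Reg}_T=O\Big(\sum_i\sqrt{V(A_i)\log N}+\sum_k\sqrt{V(I_k)\log 2n}+G\,(n\log N+m\log 2n)\Big).\tag{3}$$

- For losses in $[0,1]$ it also satisfies the bound in the abstract, which has no additive term and implies both (1) and (2). Its regret matches a lower bound for every segmentation and pool size (Theorem 3). To our knowledge, no earlier algorithm has this property.
- It exploits pools that change over time, and pools nested inside pools to any depth (Corollary 1).

We do not optimize the universal constants.

**Technical side.** Our main tool is a one dimensional algorithm that can be compared with any on/off pattern. An idle period costs only the logarithm of its quadratic variation, measured in the algorithm's own units. When one copy is run at every dyadic scale, these timing costs add up to the cost of naming the experts plus $O(\sum_k\sqrt{V(I_k)})$.

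### 1.2 Notation

We write $[T]=\{1,\ldots,T\}$ and $S^+=\max(S,0)$. Logarithms are natural unless a base is shown. The map $\Pi_{[0,1]}$ clips to $[0,1]$, and $\mathrm{kl}(a\|b)$ is the relative entropy between Bernoulli distributions.

Let $K\subseteq[m]$ and $k\in K$. Let $k'$ be the largest index in $K$ with $k'<k$ and $i_{k'}=i_k$. The *rank* of $k$ in $K$ is
$$\nu_K(k):=\big|\{i_l:\ l\in K,\ k'\le l<k\}\big|,$$
and $\nu_K(k):=N$ if there is no such $k'$. Define
$$W(K):=\sum_{k\in K}\log\big(2\nu_K(k)\big).$$
Up to constants, this is the length of a move-to-front code for the word $(i_k)_{k\in K}$. It does not depend on the switching times.

## 2 Related work

**Memory.** Bousquet and Warmuth (2002) introduced mixing of past posteriors, including a decaying scheme that favors recently used experts. Koolen et al. (2012) explained it through sleeping specialists, and Robinson and Herbster (2021) sharpened the bounds. Closest to our architecture is Zheng et al. (2019), who combine a static learner with one switching learner per expert and learning rate. Their adversarial bounds keep the term $\sqrt{Tm\log T}$. Assos et al. (2026) study small pools in online convex optimization.

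**All segmentations at once.** Strongly adaptive algorithms (Jun et al., 2017) give (2) with $\log(NT)$ in place of $\log N$. Panigrahy and Popat (2013) showed for two experts that the extra logarithm disappears when regret is summed over a segmentation. Pasteris et al. (2024) proved this efficiently and in general. Their base algorithms restart, so they do not remember experts.

**Continuous time.** The use of Itô's formula to design expert algorithms goes back to Freund (2009), and was developed by Harvey et al. (2023) and Zhang et al. (2022). The variance adaptive potential whose modes we use is due to Zhang et al. (2023).

**Other ingredients.** We borrow the following ideas.

- Reducing experts to one dimensional bets, and mixing over learning rates (Orabona and Pál, 2016; Koolen and van Erven, 2015).
- Tracking by projection (Herbster and Warmuth, 2001), shifted entropies (Buchbinder et al., 2012), and asymmetric two-action tradeoffs (Kapralov and Panigrahy, 2011). Our gate is related to all three.
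- A sliding grid of learning rates (van Erven et al., 2021), and clipping (Cutkosky, 2019).
- Coding a symbol by its waiting time or its recency rank (Bentley et al., 1986; Elias, 1987).

## 3 Warm up: Gates in continuous time

This section explains the design. The discrete time proofs do not depend on it.

### 3.1 Setting

Suppose each expert has a bettor who stakes $w_{t,i}\ge0$ on $r_{t,i}$, and the learner plays $p_t\propto w_t$. Then $\sum_iw_{t,i}r_{t,i}=0$. The regret is therefore the total amount by which the bettors fall short of staking $1$ when their expert is followed and $0$ otherwise.

In continuous time, a bettor faces a continuous semimartingale $X$ with quadratic variation $[X]$. If $\partial_1\phi+\frac12\partial_{22}\phi=0$, Itô's formula shows that staking $\partial_2\phi([X]_t,X_t)$ earns exactly the increment of $\phi([X]_t,X_t)$.

### 3.2 Analysis

With $\mathrm{erfi}(x)=\int_0^xe^{u^2}du$, the potential of Zhang et al. (2023) is a multiple of
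$$\sqrt{\alpha V}\Big(2\int_0^{S/\sqrt{4\alpha V}}\mathrm{erfi}(u)\,du-1\Big)=\frac1{\sqrt\pi}\int_0^\infty\Big(\cosh(S/s)\,e^{-\alpha V/s^2}-1\Big)ds,\tag{4}$$
where $\alpha=\frac12$ in continuous time. The two sides are even in $S$, agree at $S=0$, and have the same second derivative in $S$, which proves the identity.

Thus the potential has one mode for each scale $s$. No prior over scales is needed, because a mode loses at most $\min(1,\alpha V/s^2)$, and this integrates to $O(\sqrt V)$.

A mode cannot sit out a bad stretch. We therefore pass its input through a *gate*, which lets through a fraction $\omega_t\in[0,1]$. Fix a *leak* $\delta>0$ and put $L=\log(1+1/\delta)$. Let $\theta$ be the process $(1+2\delta)(X-\frac12[X])$, started in $[-L,L]$ and reflected at both endpoints. Set
$$\omega_t=\frac{1+2\delta}{1+e^{-\theta_t}}-\delta .$$
Between reflections, this is the exposure of a mixture of two solutions of the backward heat equation, namely $\exp(aX-\frac12a^2[X])$ with $a=1+\delta$ and $a=-\delta$.

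**Theorem 1.** Almost surely, for every bounded time interval $J$ and $u\in\{0,1\}$,
$$\int_J\Big(\omega\,dX-\tfrac12\omega^2d[X]\Big)\ge u\int_J\Big(dX-\tfrac12d[X]\Big)-L-\frac{\delta(1+\delta)}2\int_Jd[X].$$

*Proof.* Define
$$H_u(\omega):=\mathrm{kl}\Big(\frac{u+\delta}{1+2\delta}\,\Big\|\,\frac{\omega+\delta}{1+2\delta}\Big).\tag{5}$$
For $\omega\in[0,1]$, both likelihood ratios in (5) are at most $1+1/\delta$, so $0\le H_u\le L$. As a function of $\theta$, the first two derivatives of $H_u$ are
$$\frac{\omega-u}{1+2\delta}\qquad\text{and}\qquad\frac{\omega-\omega^2+\delta(1+\delta)}{(1+2\delta)^2}.$$
Reflection never increases $H_u$. Hence Itô's formula gives
$$dH_u\le(\omega-u)\Big(dX-\tfrac12d[X]\Big)+\tfrac12\big(\omega-\omega^2+\delta(1+\delta)\big)d[X].$$
Integrate over $J$. ∎

So the gate can be treated as open or shut on any interval of quadratic variation $Q$, at a cost of about $\log(1/\delta)+\delta Q$ in log-wealth. The best $\delta$ makes this about $\log Q$. Different idle periods need different values of $\delta$, so we will put many gates in series.

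## 4 Main result: Gated potentials

We first assume that the learner receives a hint $h_t\ge b_t$ before round $t$, with $0<h_1\le h_2\le\cdots$. In this section, $G$ denotes any number with $G\ge h_T$. Section 5 removes the hints.

Zhang et al. (2023) make room for jumps by shifting the clock and raising $\alpha$ above $\frac12$. For the individual modes in (4), taking $\alpha=1$ is enough. The gates need more care, since a fixed increase in $\alpha$ would be paid once for every gate in the series. We instead change variables to $(\omega+\delta)/(1+2\delta)$, in which the gate follows Bayes' rule exactly. In the original variable, the update after an input $y$ is
$$\mathsf g_\delta(\omega,y):=\Pi_{[0,1]}\Big(\omega+\frac{(\omega+\delta)(1-\omega+\delta)}{1+\omega y}\,y\Big).$$
Gate $d\ge1$ uses the leak $\delta_d:=2^{-2^d}$.

### 4.1 Algorithm

The base algorithm is one mode behind a series of gates. The meta algorithm runs a copy for each expert and each scale.

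**Algorithm 1 (base algorithm).** The inputs are $x_1,x_2,\ldots\in[-\frac13,\frac13]$. Start with $S=Q=0$ and $\omega^d=1$ for all $d\ge1$. In round $t$:

1. Put $z_t^0=1$, $z_t^d=\omega^dz_t^{d-1}$ for $d\geq1$, and $z_t=\prod_{d\ge1}\omega^d$.
2. Output $\beta_t=z_t\sinh(S^+)e^{-Q}$.
3. Receive $x_t$. With $c_t=z_tx_t/4$, update $S\leftarrow S+c_t$ and $Q\leftarrow Q+c_t^2$.
4. For $d=1$, and for each $d\ge2$ with $t>1/\delta_{d-1}$, update $\omega^d\leftarrow\mathsf g_{\delta_d}(\omega^d,z_t^{d-1}x_t)$.

**Algorithm 2 (meta algorithm).** Let $\mathcal S=\{3h_12^j:j=0,1,\ldots\}$. Call $s\in\mathcal S$ *live* in round $t$ if $3h_t\le s\le3th_t$. In round $t$:

1. For every newly live $s$ and every expert $i$, start a copy $(i,s)$ of Algorithm 1.
2. Query the copies at live scales for their outputs $\beta_{t,i,s}$. Set $\beta_{t,i,s}=0$ at other scales.
3. Play $p_{t,i}\propto\sum_s\beta_{t,i,s}$, or the uniform distribution if all these sums vanish.
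4. Observe $\ell_t$ and send $r_{t,i}/s$ to each copy $(i,s)$ at a live scale.

Since $|r_{t,i}|\le b_t$, all inputs lie in $[-\frac13,\frac13]$. Each scale is live on an interval of rounds, and at most $1+\log_2t$ scales are live at once. Each copy has updated only $O(\log\log t)$ gates, and its other gates equal $1$. This gives the stated running time.

### 4.2 Analysis

The first lemma is the discrete counterpart of Theorem 1. Its error is proportional to the leak, so it can be summed over all gates.

**Lemma 1 (Key lemma: one step of a gate).** Let $0<\delta\le\frac12$, $|y|\le\frac13$, $\omega\in[0,1]$ and $u\in\{0,1\}$. With $H_u$ as in (5),
$$H_u\big(\mathsf g_\delta(\omega,y)\big)-H_u(\omega)\le\log(1+\omega y)-\log(1+uy)+3\delta y^2 .$$

The *gaps* of a set $A\subseteq[T]$ are the maximal intervals of $[T]\setminus A$.

**Lemma 2 (Base algorithm).** Write $Q(J)=\sum_{t\in J}x_t^2$. For every $T$, Algorithm 1 satisfies
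$$\sum_{t\le T}\beta_tx_t\ge-\min\{4,\ Q([T])/4\}.\tag{6}$$
For every $A\subseteq[T]$, it also satisfies
$$\sum_{t\in A}x_t-\frac1N\sum_{t\le T}\beta_tx_t\le2Q(A)+4\log 2N+18\sum_{P\text{ gap of }A}\log\big(2+Q(P)\big).\tag{7}$$

In the main theorem, each segment is given a scale $s_k$ in hindsight. It acts as an inverse learning rate, and $s_k=0$ means that we give up on the segment.

**Theorem 2 (Main result).** There is a universal constant $C$ such that Algorithm 2 guarantees, for every $T$, every comparator, and all $s_1,\ldots,s_m\in\{0\}\cup[G,\infty)$,
$$\mathrm{Reg}_T\le C\Bigg(\sum_{k:\,s_k>0}\frac{V(I_k)}{s_k}+\sum_{k:\,s_k=0}\ \sum_{t\in I_k}b_t+\int_0^\infty W\big(\{k:s_k\ge\sigma\}\big)\,d\sigma\Bigg).$$

**Proof sketch.** The full proof is in Appendix C and has three steps.

1. Assign segment $k$ to the copy of expert $i_k$ whose scale is near $s_k$, and apply (7). By (6), all unused copies together lose $O(\sqrt{V([T])})$.
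2. Split the cost of a gap of rank $\nu$ into $O(\log2\nu)$ and a remainder. Charge the remainder to the segments inside the gap, with weight $\nu^{-2}$.
3. At any scale, the gaps covering a segment have ranks at least $1,2,3,\ldots$, so these weights are summable. Over all scales, segment $k$ is charged $O(\sqrt{V(I_k)})$.

To interpret the theorem, we describe comparators by nested pools. A *template* is a rooted tree of intervals. Its root is $[T]$, and the children of a node partition it. Each node $B$ has an integer cap $n_B$. Write $N_B$ for the cap of the parent of $B$, with $N_B=N$ at the root. We require $n_B=1$ at leaves and $2\le n_B\le N_B$ at other nodes.

A comparator *fits* the template if it uses at most $n_B$ experts within each $B$. Let $A_{B,i}$ be the set of rounds of $B$ in which it follows expert $i$. Sums over $(B,i)$ range over the nonempty sets $A_{B,i}$. Finally, put
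$$f(\tau,M):=\min\{\tau,\sqrt{\tau\log M}\}.$$

**Corollary 1.** The following hold with universal constants.

(i) For every comparator,
$$\mathrm{Reg}_T=O\Big(\sqrt{V([T])\,W([m])}+G\,W([m])\Big).$$

(ii) For every template and every comparator that fits it,
$$\mathrm{Reg}_T=O\Big(\sum_{(B,i)}\Big[\sqrt{V(A_{B,i})\log N_B}+G\log N_B\Big]\Big).$$

(iii) If in addition the losses lie in $[0,1]$ and $h_t\equiv1$, then
$$\mathrm{Reg}_T=O\Big(\sum_{(B,i)}f(|A_{B,i}|,N_B)\Big).$$

In words, each interval pays for selecting its pool from its parent's pool. For $n\ge2$, take a root with cap $n$ whose children are the segments. Then (ii) gives (3), and (iii) gives the bound in the abstract. For $n=1$, use the template with one node.

For losses in $[0,1]$, let $\mathcal M$ be the minimax regret against the comparators that fit a given template, when the learner knows the template and has unlimited computation.

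**Theorem 3 (Optimality).** For every template with $D$ layers and every comparator that fits it,
$$\sum_{(B,i)}f(|A_{B,i}|,N_B)\le6D\,\mathcal M .$$
Hence Algorithm 2, with $h_t\equiv1$, has regret $O(D\mathcal M)$ for all templates simultaneously.

The case $D\le2$ answers the question of the introduction. Knowing the switching times and the pool size improves the worst case regret by at most a constant factor, whatever the segmentation.

## 5 Extension: Losses of unknown range

We now remove the hints with the clipping argument of Cutkosky (2019). Let $G=\max_{t\le T}b_t$. If $G=0$ the regret is zero, so assume $G>0$.

Play uniformly up to and including the first round with $b_t>0$. Then run Algorithm 2 with hints $h_t=\max_{\tau<t}b_\tau$, feeding it $\ell_t$ if $b_t\le h_t$ and $\ell_th_t/b_t$ otherwise.

**Corollary 2.** This algorithm satisfies Theorem 2 with a larger universal constant. It therefore satisfies the regret bounds of Corollary 1 and Theorem 3. Its predictions do not change if all losses are multiplied by a positive number.

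*Proof.* Clipping changes $r_{t,i}$ by at most $(b_t-h_t)^+$, which is the increase in the running maximum of $b_t$. Together with the initial rounds, this costs at most $G$.

Apply Theorem 2 to the clipped losses on the remaining rounds. The final hint is at most $G$, the ranges have not increased, and discarding segments does not increase $W$ (Lemma 4 in Appendix C).

The extra $G$ can be absorbed into the bound. Indeed, a segment containing a round with $b_t=G$ either has $s_k=0$ and contributes at least $G$, or contributes at least $G\log2$ to the integral. Finally, the scales are proportional to the first hint, so rescaling the losses changes neither the live copies nor their inputs. ∎

## 6 Conclusion

Long-term memory and optimal regret on every segmentation can be achieved by one efficient, scale-free algorithm. It is obtained by separating the modes of a variance adaptive potential and gating each of them. We leave open the best leading constant, the need for the factor $D$ for deep templates, and the need for the additive term in (3).

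# Appendix

Appendix A proves the one step inequalities. Appendices B and C analyze the two algorithms, and Appendix D proves the lower bound.

## A Basics of the gate and the mode

**Proof of Lemma 1.** Put $\bar\omega=(\omega+\delta)/(1+2\delta)$ and $\bar u=(u+\delta)/(1+2\delta)$. Then
$$\bar\omega\big(1+(1+\delta)y\big)+(1-\bar\omega)(1-\delta y)=1+\omega y .$$
Define
$$\pi=\frac{\bar\omega\,(1+(1+\delta)y)}{1+\omega y},\qquad\text{so that}\qquad1-\pi=\frac{(1-\bar\omega)(1-\delta y)}{1+\omega y}.$$
Expanding shows that $(1+2\delta)\pi-\delta$ is the argument of $\Pi_{[0,1]}$ in the definition of $\mathsf g_\delta$. Clipping moves $\pi$ to the nearest point of an interval containing $\bar u$. Since $\mathrm{kl}(\bar u\|\cdot)$ is convex and minimized at $\bar u$, clipping does not increase it.

Let $a$ be a random variable equal to $1+\delta$ with probability $\bar u$ and to $-\delta$ otherwise. We obtain
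$$H_u(\mathsf g_\delta(\omega,y))-H_u(\omega)\le\mathrm{kl}(\bar u\|\pi)-\mathrm{kl}(\bar u\|\bar\omega)=\log(1+\omega y)-\mathbb E\log(1+ay).$$
The variable $a$ has mean $u$ and variance $\delta(1+\delta)$, and $|ay|\le\frac12$. The second derivative of $\log(1+\cdot)$ is at least $-4$ on $[-\frac12,\frac12]$. Expanding around $uy$ gives
$$\mathbb E\log(1+ay)\ge\log(1+uy)-2\delta(1+\delta)y^2\ge\log(1+uy)-3\delta y^2.\qquad∎$$

**Lemma 3 (One step of a mode).** Let $\psi(Q,S)=\cosh(S^+)e^{-Q}-1$. For $|c|\le\frac12$,
$$\psi(Q+c^2,S+c)\le\psi(Q,S)+c\,\sinh(S^+)e^{-Q}.$$

*Proof.* If $S\ge0$, use $\cosh((S+c)^+)\le\cosh(S+c)$ and $e^{\pm c-c^2}\le1\pm c$. If $S<0$, then $\cosh((S+c)^+)\le\cosh c\le e^{c^2}$. ∎

## B Analysis of the base algorithm

**Proof of Lemma 2.** We treat the mode first and then the gates.

*The mode.* Let $S$ and $Q$ denote the final values in Algorithm 1. Summing Lemma 3 gives $\sum_t\beta_tx_t\ge4\psi(Q,S)$. Now $\psi(Q,S)\ge e^{-Q}-1\ge-\min(1,Q)$ and $Q\le Q([T])/16$. This proves (6).

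We also have
$$\psi(Q,S)/N\ge e^{S-Q-\log2N}-1\ge S-Q-\log2N .$$
Since $\log(1+v)\le v-v^2/4$ for $|v|\le\frac13$,
$$4(S-Q)=\sum_t\big(z_tx_t-(z_tx_t)^2/4\big)\ge\sum_t\log(1+z_tx_t).$$
So (7) will follow from
$$\sum_t\log(1+z_tx_t)\ge\sum_{t\in A}x_t-2Q(A)-18\sum_P\log(2+Q(P)).\tag{8}$$

*One gate.* Put $\Gamma^d(J)=\sum_{t\in J}\log(1+z_t^dx_t)$. For gate $d$ we have $0\le H_u\le\log(1+1/\delta_d)\le2^d$. Sum Lemma 1 over an interval $J$, with $y=z_t^{d-1}x_t$. Taking $u=1$ gives
$$\Gamma^d(J)\ge\Gamma^{d-1}(J)-2^d-3\delta_dQ(J).\tag{9}$$
Rounds before the gate's first update cause no difficulty, since then $\omega^d=1$ and the one step inequality is trivial. If $J$ starts at round $1$, the term $2^d$ can be omitted because $H_1(1)=0$.

If the gate is updated in every round of $J$, taking $u=0$ gives
$$\Gamma^d(J)\ge-2^d-3\delta_dQ(J).\tag{10}$$

*The series of gates.* Give each round a depth $d(t)$. For $t\in A$, let $d(t)=0$. For $t$ in a gap $P$, let $d(t)$ be the least $d\ge1$ such that $Q(P\cap[1,t))<1/\delta_d$.

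The depth is nondecreasing along a gap. Let $d_P$ be its largest value on $P$. If $d(t)=d\ge2$, then $t>Q(P\cap[1,t))\ge1/\delta_{d-1}$. Thus gate $d$ is updated in every round of depth $d$.

Let $U_d=\{t:d(t)\le d\}$, and let $g_d$ be the number of gaps with $d_P\ge d$. For $d\ge1$, the rounds of depth $d$ form at most $g_d$ intervals, to which we apply (10). The set $U_{d-1}$ consists of a possibly empty interval starting at round $1$ and at most $g_d$ further intervals, to which we apply (9). Therefore
$$\Gamma^d(U_d)\ge\Gamma^{d-1}(U_{d-1})-2^{d+1}g_d-3\delta_dQ(U_d).$$

For large $d$, the left side equals the left side of (8). Also $\sum_{d\ge e}\delta_d\le\frac43\delta_e$ for every $e\geq1$. Summing over $d$ yields
$$\sum_t\log(1+z_tx_t)\ge\sum_{t\in A}\log(1+x_t)-\sum_P\sum_{d=1}^{d_P}2^{d+1}-4\sum_t\delta_{\max(d(t),1)}\,x_t^2 .$$

As $4\delta_1=1$, a round in $A$ contributes $\log(1+x_t)-x_t^2\ge x_t-2x_t^2$.

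In a gap, the rounds of depth $d$ have $\sum x_t^2\le1/\delta_d+\frac19$. So the total cost of the gap $P$ is at most
$$\sum_{d=1}^{d_P}(2^{d+1}+5)\le6\cdot2^{d_P}.$$
Finally, $2^{d_P}\le2\log_2(2+Q(P))$. This is immediate if $d_P=1$, and otherwise follows from $Q(P)\ge2^{2^{d_P-1}}$. Since $12/\log2<18$, we obtain (8). ∎

## C Analysis of the meta algorithm

**Lemma 4.** If $K\subseteq K'$, then $W(K)\le W(K')$.

*Proof.* Delete one index $k$. The only rank that can increase is that of the next index $k''$ with the same expert, if there is one. If $k$ was the first occurrence of this expert, then $k''$ takes over its cost $\log2N$. Otherwise, let $a$ and $b$ be the old ranks of $k$ and $k''$. The new rank of $k''$ is at most $a+b$, and $2(a+b)\le(2a)(2b)$. ∎

**Proof of Theorem 2.** Write $V_k=V(I_k)$.

*Step 1: assigning segments to copies.* Let $E_{i,s}=\frac1N\sum_t\beta_{t,i,s}r_{t,i}$. The choice of $p_t$ gives $\sum_{i,s}E_{i,s}=0$.

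For $s_k>0$, let $\hat s_k$ be the least element of $\mathcal S$ that is at least $3s_k$. Then $3h_T\le3s_k\le\hat s_k<6s_k$. Put $K_s=\{k:s_k>0,\ \hat s_k=s\}$. Let $F_{i,s}$ be the union of the segments $I_k$ with $k\in K_s$ and $i_k=i$. Then
$$\mathrm{Reg}_T\le\sum_{k:\,s_k=0}\sum_{t\in I_k}b_t+\sum_{i,s}\Big(\sum_{t\in F_{i,s}}r_{t,i}-E_{i,s}\Big).\tag{11}$$

By (6), the pairs with $F_{i,s}=\emptyset$ contribute at most
$$\sum_{s\in\mathcal S}\min\Big\{4s,\frac{V([T])}{4s}\Big\}\le4\sqrt{V([T])}\le4\sum_k\sqrt{V_k}.\tag{12}$$

Now suppose $F_{i,s}\ne\emptyset$. Since $s\ge3h_T$, the rounds in which $s$ is not live form a prefix $[\tau]$. If this prefix is nonempty, then $\sum_{t\le\tau}b_t\le\tau h_\tau<s/3\le s\log 2N$. Apply (7) to the remaining rounds and multiply by $s$:
$$\sum_{t\in F_{i,s}}r_{t,i}-E_{i,s}\le\frac{2V(F_{i,s})}s+5s\log2N+18s\sum_{P\text{ gap of }F_{i,s}}\log\Big(2+\frac{V(P)}{s^2}\Big).\tag{13}$$

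*Step 2: from gap variances to ranks.* Fix $s$. Let $\mathcal P_s$ contain the gaps of all nonempty sets $F_{i,s}$, counted separately for each $i$. Every gap is a union of segments.

If a gap $P$ lies between successive segments $I_{k'}$ and $I_k$ of $F_{i,s}$, with $k'<k$, put $\nu_P=\nu_{K_s}(k)$. For an initial or final gap, put $\nu_P=N$. The first occurrence of each expert contributes $\log2N$ to $W(K_s)$, so
$$\sum_{P\in\mathcal P_s}\log2\nu_P\le2W(K_s),\qquad\sum_{i:\,F_{i,s}\ne\emptyset}\log2N\le W(K_s).\tag{14}$$

Let $\chi(y)=\min(y,y^{1/4})$. The function $\log(1+y)$ is subadditive on $y\ge0$ and is at most $4\chi(y)$. Also $\chi(y/\nu^8)\le\chi(y)/\nu^2$ for $\nu\ge1$. Hence
$$\begin{aligned}\log\Big(2+\frac{V(P)}{s^2}\Big)&\le\log(2\nu_P^8)+\sum_{l:\,I_l\subseteq P}\log\Big(1+\frac{V_l}{\nu_P^8s^2}\Big)\\&\le8\log2\nu_P+\frac4{\nu_P^2}\sum_{l:\,I_l\subseteq P}\chi\Big(\frac{V_l}{s^2}\Big).\end{aligned}\tag{15}$$

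*Step 3: summing the charges.* We claim that for every segment $I_l$,
$$\sum_{P\in\mathcal P_s:\ P\supseteq I_l}\nu_P^{-2}\le2.\tag{16}$$
Each expert has at most one gap containing $I_l$. List those that lie between two segments in decreasing order of their left index $k'$, and append the initial and final gaps.

Suppose the $j$-th gap in this list lies between $I_{k'}$ and $I_k$. The left indices of the first $j$ gaps belong to $K_s\cap[k',l)$ and carry distinct experts. As $l<k$, this gap has rank at least $j$. An appended gap in position $j$ has rank $N\ge j$. So (16) follows from $\sum_jj^{-2}<2$.

Next, splitting the scales at $\sqrt{V_l}$ gives two geometric series:
$$\sum_{s\in\mathcal S}s\,\chi\Big(\frac{V_l}{s^2}\Big)\le\sum_{s\ge\sqrt{V_l}}\frac{V_l}s+\sum_{s<\sqrt{V_l}}s^{1/2}V_l^{1/4}\le6\sqrt{V_l}.$$
Combining this with (11)–(16),
$$\mathrm{Reg}_T\le\sum_{k:\,s_k=0}\sum_{t\in I_k}b_t+\sum_{k:\,s_k>0}\frac{V_k}{s_k}+293\sum_{s\in\mathcal S}s\,W(K_s)+868\sum_k\sqrt{V_k}.$$

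It remains to bound the last two sums. Let $\mathcal W$ be the integral in the theorem. If $\sigma\in(s/12,s/6]$, then $K_s\subseteq\{k:s_k\ge\sigma\}$. These ranges of $\sigma$ are disjoint for different $s\in\mathcal S$, so Lemma 4 gives $\sum_ssW(K_s)\le12\mathcal W$.

If $s_k=0$, then $\sqrt{V_k}\le\sum_{t\in I_k}b_t$. Otherwise $2\sqrt{V_k}\le V_k/s_k+s_k$. Finally, $\sum_ks_k\le\mathcal W/\log2$, because $W(K)\ge|K|\log2$. ∎

**Proof of Corollary 1.** For (i), take every $s_k$ equal to $\max\{G,\sqrt{V([T])/W([m])}\}$.

For the other parts, use the leaves of the template as segments. Put $\lambda_B=\log2N_B$, which is at most $2\log N_B$. For every $K\subseteq[m]$,
$$W(K)\le\sum_B\lambda_B\,\big|\{i_k:k\in K,\ I_k\subseteq B\}\big|.\tag{17}$$
To see this, charge $k\in K$ to $(B,i_k)$, where $B$ is the highest node within which $k$ is the first index of $K$ carrying expert $i_k$. No pair is charged twice. If $B$ is the root, the rank is $N$. Otherwise the previous occurrence lies in the parent of $B$, so the rank is at most $N_B$.

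Given numbers $\sigma_{B,i}\in\{0\}\cup[G,\infty)$, set $s_k=\min_{B\supseteq I_k}\sigma_{B,i_k}$. By (17), the integral in Theorem 2 is at most $\sum_{(B,i)}\lambda_B\sigma_{B,i}$. Charge the remaining cost of segment $k$ to a pair attaining the minimum.

For (ii), take $\sigma_{B,i}=\max\{G,\sqrt{V(A_{B,i})/\lambda_B}\}$. Each pair then costs at most
$$\frac{V(A_{B,i})}{\sigma_{B,i}}+\lambda_B\sigma_{B,i}\le2\sqrt{V(A_{B,i})\lambda_B}+G\lambda_B .$$

For (iii), let $G=1$. If $|A_{B,i}|\ge\lambda_B$, take $\sigma_{B,i}=\sqrt{|A_{B,i}|/\lambda_B}$, so that the pair costs at most $2\sqrt{|A_{B,i}|\lambda_B}$. Otherwise take $\sigma_{B,i}=0$, so that it costs at most $|A_{B,i}|$. In both cases the cost is $O(f(|A_{B,i}|,N_B))$. ∎

## D The lower bound

**Proof of Theorem 3.** We use a standard random construction. Consider a set of $\tau\ge1$ rounds and an integer $2\le M\le N$. Let $q=\min\{\tau,\lfloor\log_2M\rfloor\}$, and split the rounds into $q$ parts, each of size at least $\tau/(2q)$. In every round of part $j$, toss a fresh fair coin. The loss of expert $i$ is the outcome of the coin XOR the $j$-th lowest bit of $i-1$.

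Every learner has expected loss $\tau/2$ on these rounds. The first $M$ experts include all patterns of $q$ bits. By Khintchine's inequality, a sum of $l$ independent fair signs has expected absolute value at least $\sqrt{l/2}$. So the expected regret to the best of the first $M$ experts is at least
$$\frac q2\sqrt{\frac\tau{4q}}=\frac{\sqrt{q\tau}}4\ge\frac{f(\tau,M)}6 .$$

Now fix a comparator that fits the template, and fix one layer. The sets $A_{B,i}$ with $B$ in this layer are disjoint. Use the construction independently on each of them, with $M=N_B$, and set all losses to zero in the other rounds.

Define a new comparator. On $A_{B,i}$ it follows the best of the first $N_B$ experts, and elsewhere it follows expert $1$. It fits the template:

- At a node in or below the chosen layer, we have only relabeled experts, so their number has not increased.
- At a node $B'$ above the layer, only the first $n_{B'}$ experts are used, because caps do not increase down the tree.

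The expected regret of any learner against this comparator shows that
$$\mathcal M\ge\frac16\sum_{(B,i):\ B\text{ in the layer}}f(|A_{B,i}|,N_B).$$
Summing over the $D$ layers proves the first claim. The second follows from Corollary 1(iii). ∎
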